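# CONVERGENCE OF A SAFEGUARDED SUBSPACE THREE-TERM CONJUGATE GRADIENT ALGORITHM ON QUASICONVEX AND GENERIC SMOOTH FUNCTIONS WITH BOUNDED LEVEL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Yang proposed the subspace three-term conjugate gradient method STCG and stated its global convergence for strongly convex functions with Lipschitz gradient. We add one term to its search direction, which vanishes under exact line search, and we put an acceptance test on its acceleration step. The resulting method never restarts, and every direction satisfies the descent condition and a Dai-Liao conjugacy condition. For a continuously differentiable function with bounded level set, we prove that $\liminf\|g_k\|=0$ under all Wolfe steps, unless a level surface contains a special configuration of three collinear points. This covers quasiconvex functions, quartic polynomials and positive homogeneous functions, with no Lipschitz condition. We then add two safeguards that preserve conjugacy and act only when the direction is almost orthogonal to the gradient: one drops the momentum term and the other tightens the line search. With them, the same conclusion holds for a residual set of $C^\infty$ functions in every dimension, from every starting point whose level set is bounded.

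**Keywords.** subspace; three-term conjugate gradient method; conjugacy condition; global convergence; quasiconvex function; generic function.

**AMS subject classifications.** 65K05; 90C26; 90C30.

## 1. Introduction

We study the problem

$$\min\ f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

for a continuously differentiable function $f$ with gradient $g$. Write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A three-term conjugate gradient method takes the steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+a_ks_k+b_ky_k. \tag{1.2}$$

A step-length $\alpha>0$ satisfies the Wolfe conditions if

$$f(x_k+\alpha d_k)-f(x_k)\le\rho\,\alpha\, g_k^{\mathrm T}d_k, \tag{1.3}$$

$$g(x_k+\alpha d_k)^{\mathrm T}d_k\ge\sigma g_k^{\mathrm T}d_k, \tag{1.4}$$

where $0<\rho\le\sigma<1$. Besides descent, one asks the directions to satisfy the conjugacy condition of Dai and Liao [7],

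$$y_k^{\mathrm T}d_{k+1}=-\lambda_k\,g_{k+1}^{\mathrm T}s_k,\qquad\lambda_k\ge0. \tag{1.5}$$

After an exact line search this is the classical condition $y_k^{\mathrm T}d_{k+1}=0$.

Stoer and Yuan [18] obtained search directions by minimizing a quadratic model on a subspace, and Andrei [3] used the subspace $\operatorname{span}\{g_{k+1},s_k,y_k\}$. In the same subspace, Chen and Yang [4] derived the method STCG. Their main theorem [4, Theorem 3.1] states that

$$\liminf_{k\to\infty}\|g_k\|=0 \tag{1.6}$$

when the level set is bounded and the gradient is Lipschitz continuous and strongly monotone near it.

Uniform convexity is the usual hypothesis for methods that keep (1.5) at every iteration [2, 3, 7, 17]. The standard theorems for general nonconvex functions truncate the conjugate gradient parameter or restart, and so give up (1.5) at some iterations [6, 7, 10, 12]. Recent complexity results concern convex problems [8, 13].

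There is a real obstruction to removing convexity. In two variables, descent and conjugacy determine the direction after an exact step. Powell [15] and Dai [5] constructed smooth planar functions on which this direction makes the iterates cycle near eight and six nonstationary points, respectively. Diao [9] recently gave planar counterexamples, with unbounded level sets, for all Wolfe constants. On the positive side, Powell proved (1.6) for the Polak-Ribière method with exact line search under the a priori hypothesis $s_k\to0$ [14]. He also proved (1.6) for $C^2$ functions of two variables with bounded level sets, when each step is the first local minimizer [16].

We identify the obstruction for STCG in every dimension and show that it can be avoided generically. Our results assume a bounded level set. The first two concern the corrected form of STCG given in Section 2.

1. For every choice of Wolfe steps, (1.6) holds unless a level surface contains a *hump*. This is a triple of collinear points with a common tangent hyperplane and a certain pattern of gradient sizes (Theorem 3.1). The assumptions of [4] exclude humps. So do quasiconvexity and several other conditions (Proposition 4.1).
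2. With two safeguards that keep (1.5), conclusion (1.6) holds for generic $C^\infty$ functions and for all polynomials of degree at most six (Theorem 3.2 and Proposition 4.2).
3. For the direction printed in [4], restarted only when it fails to be a descent direction and used with the step rule of Section 2, convexity suffices. Neither strong convexity nor a Lipschitz gradient is needed (Theorem 3.3).

To our knowledge, the first two results are the first convergence theorems on these classes, in arbitrary dimension, for a method of the form (1.2) that keeps (1.5) throughout and admits exact steps. We prove no rate of convergence.

Two ideas in the proofs are classical. A small change of gradient improves the next direction [10, 14], and the directions of a failing run change slowly [10]. The collinear limit geometry appears, for the plane, in [5, 15, 16], and [5] also studies the number of cyclic points in periodic examples. The new parts are the reduction to this geometry in $\mathbb R^n$, the hump criterion, and the exclusion of all three-point limit patterns, periodic or not.

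Section 2 describes the algorithm and proves its descent and conjugacy properties. Section 3 contains the convergence theorems. Section 4 gives classes of functions to which they apply, and Section 5 concludes.

## 2. The corrected subspace three-term conjugate gradient algorithm

Put

$$q_k=s_k^{\mathrm T}y_k,\qquad t_k=\frac{g_{k+1}^{\mathrm T}y_k}{\|y_k\|^2},\qquad P_k=I-\frac{y_ky_k^{\mathrm T}}{\|y_k\|^2},\qquad p_k=\|P_kg_{k+1}\|.$$

Then

$$P_kg_{k+1}=g_{k+1}-t_ky_k,\qquad \|g_{k+1}\|^2=p_k^2+t_k^2\|y_k\|^2. \tag{2.1}$$

If $d_k$ is a descent direction and $\alpha_k$ satisfies (1.4), then

$$q_k\ge(1-\sigma)|g_k^{\mathrm T}s_k|>0,\qquad |g_{k+1}^{\mathrm T}s_k|\le\chi q_k,\qquad \chi=\frac1{1-\sigma}. \tag{2.2}$$

The second inequality follows from the first and $g_{k+1}^{\mathrm T}s_k=q_k+g_k^{\mathrm T}s_k$.

The coefficients in [4, (2.14)] simplify to $a_k=t_k$ and $b_k=(1-q_k/\|y_k\|^2)t_k$. Thus the direction of [4] is

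$$\hat d_{k+1}=-P_kg_{k+1}+t_kP_ks_k. \tag{2.3}$$

When the subspace has dimension two, [4] uses the Hestenes-Stiefel direction instead. That direction lies in the subspace and is orthogonal to $y_k$, so it is collinear with $\hat d_{k+1}$. From (2.3),

$$y_k^{\mathrm T}\hat d_{k+1}=0,\qquad g_{k+1}^{\mathrm T}\hat d_{k+1}=-p_k^2-q_kt_k^2+t_k\,g_{k+1}^{\mathrm T}s_k. \tag{2.4}$$

The coefficients were derived in [4] under the condition $g_{k+1}^{\mathrm T}s_k=0$. Without it, the identity $y_k^{\mathrm T}d_{k+1}=-g_{k+1}^{\mathrm T}s_k$ of [4, Lemma 2.2] fails. The descent property of [4, Lemma 2.1] can fail too, since the last expression in (2.4) is zero whenever $g_{k+1}$ is a multiple of $g_k$.

One additional term repairs both defects. We use

$$d_{k+1}=-P_kg_{k+1}+\lambda_k\Big(t_kP_ks_k-\frac{g_{k+1}^{\mathrm T}s_k}{\|y_k\|^2}\,y_k\Big),\qquad\lambda_k\in\{0,1\}, \tag{2.5}$$

which has the form (1.2). Cancelling the effect of an inexact step by a multiple of $y_k$ is a device of Zhang, Zhou and Li [19]. Let $\theta_k$ denote the angle between $d_k$ and $-g_k$.

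**Algorithm 2.1 (corrected STCG)**

Step 0. Given $x_0$, constants $0<\rho\le\sigma<1$ and a threshold $\nu\in[0,1)$, put $d_0=-g_0$ and $k=0$.

Step 1. Terminate if $g_k=0$.

Step 2. Find $\bar\alpha_k$ satisfying (1.3) and (1.4).

Step 3. Take any $\alpha_k>0$ that satisfies (1.4) and $f(x_k+\alpha_kd_k)\le f(x_k+\bar\alpha_kd_k)$. Put $x_{k+1}=x_k+\alpha_kd_k$.

Step 4. Obtain $\lambda_k$ from Subalgorithm 2.2 and $d_{k+1}$ from (2.5). Increase $k$ by one and return to Step 1.

**Subalgorithm 2.2 (choice of $\lambda_k$)**

Put $\lambda_k=0$ if $\cos\theta_k<\nu$ and $p_k^3>\|g_{k+1}\|^3\cos^2\theta_k$. Otherwise put $\lambda_k=1$.

REMARK 2.1. Step 3 allows $\alpha_k=\bar\alpha_k$, so every Wolfe line search is covered. It also allows a global minimizer along the ray. The accelerated step of Andrei [1], which [4] accepts without testing the new point, is allowed when it passes the two tests.

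REMARK 2.2. For $\nu=0$ we always have $\lambda_k=1$. If in addition the line search is exact, Algorithm 2.1 has the search rays of the unmodified method of [4].

LEMMA 2.1. *If $g_{k+1}\ne0$, then $g_{k+1}^{\mathrm T}d_{k+1}=-(p_k^2+\lambda_kq_kt_k^2)<0$.*

*Proof.* We have $g_{k+1}^{\mathrm T}P_ks_k=g_{k+1}^{\mathrm T}s_k-q_kt_k$, and the identity follows from (2.5). By induction $d_k$ is a descent direction, so $q_k>0$. If $\lambda_k=1$, the sign follows because $p_k$ and $t_k$ cannot both vanish, by (2.1). If $\lambda_k=0$, then $p_k>0$ by Subalgorithm 2.2. ∎

LEMMA 2.2. *Every direction $d_{k+1}$ of Algorithm 2.1 satisfies (1.5).*

*Proof.* Multiply (2.5) by $y_k^{\mathrm T}$ and use $P_ky_k=0$. ∎

## 3. Convergence analysis

We assume throughout that the algorithm does not terminate, since otherwise it has found a stationary point.

DEFINITION 3.1. A *contact set* of $f$ is a set of at least two collinear points at which $f$ has the same value and the gradients are nonzero, mutually parallel and orthogonal to the line. A *hump* is a contact set of three points $x^-,x,x^+$, with $x$ between the other two, such that

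$$g(x^\pm)=c_\pm\,g(x),\qquad c_-<1,\qquad 0<c_+<1.$$

ASSUMPTION 3.1. *The function $f$ is continuously differentiable and $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded.*

ASSUMPTION 3.2. *The set $\Omega$ contains no hump.*

ASSUMPTION 3.3. *The function $f$ is twice continuously differentiable. No contact set in $\Omega$ has four points. At each point of a three-point contact set in $\Omega$, the second derivative of $f$ along the line is nonzero.*

Assumptions 3.2 and 3.3 are alternatives and are never used together. Under Assumption 3.1, Wolfe steps exist, all iterates lie in the compact set $\Omega$, and $g$ is bounded and uniformly continuous on $\Omega$. Write

$$u_k=\frac{d_k}{\|d_k\|},\qquad \zeta_k=-g_k^{\mathrm T}u_k=\|g_k\|\cos\theta_k>0,\qquad \ell_k=\|s_k\|,\qquad \delta_k=p_k^2+q_kt_k^2.$$

LEMMA 3.1. *Under Assumption 3.1, Steps 2 and 3 imply $\zeta_k\to0$ for any sequence of descent directions.*

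*Proof.* Let $\bar x_k=x_k+\bar\alpha_kd_k\in\Omega$. By (1.3) and Step 3,

$$f(x_k)-f(x_{k+1})\ge\rho\,\zeta_k\|\bar x_k-x_k\|,$$

and the left side tends to zero. If $\zeta_k$ were bounded away from zero along a subsequence, then $\bar x_k-x_k\to0$ along it, and hence $g(\bar x_k)-g_k\to0$. But (1.4) gives $\|g(\bar x_k)-g_k\|\ge(1-\sigma)\zeta_k$. ∎

The next lemma shows that $\zeta_k$ cannot collapse in one iteration, and identifies situations in which it must grow sharply.

LEMMA 3.2. *Let Assumption 3.1 hold and let $\|g_k\|\ge\varepsilon>0$ for all $k$. There is $c>0$ such that, for all $k$:*

(i) *if $\lambda_k=0$, then $\zeta_{k+1}\ge c\,\zeta_k^{2/3}$;*

(ii) *if $\lambda_k=1$, then $\zeta_{k+1}\ge c\,p_k\zeta_k^{1/2}$;*

(iii) *if $\lambda_k=1$ and $p_k\le\varepsilon/2$, then $\zeta_{k+1}\ge c\,\zeta_k/\|y_k\|$.*

*In particular, $\zeta_{k+1}\ge c_0\zeta_k$ for all $k$ and some $c_0>0$.*

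*Proof.* We omit the index $k$ on $p,q,t,\ell,\delta,s,y$, and write $C$ for constants independent of $k$. The quantities $p$, $\ell$, $\|y\|$ and $\zeta_k$ are bounded.

If $\lambda_k=0$, then $\zeta_{k+1}=p>\varepsilon(\cos\theta_k)^{2/3}$, which gives (i).

Let $\lambda_k=1$ and put $\kappa=q/\ell$. By (2.2) and the Cauchy-Schwarz inequality,

$$(1-\sigma)\zeta_k\le\kappa\le\|y\|. \tag{3.1}$$

By (2.5) and (2.2), $\|d_{k+1}\|\le p+|t|\ell+\chi q/\|y\|$. By (2.1), $\delta\ge\varepsilon^2\min\{1,q/\|y\|^2\}$, so

$$\frac{q}{\|y\|\delta}\le\frac{\max\{\ell,\|y\|\}}{\varepsilon^2}\le C.$$

Lemma 2.1 now gives

$$\frac1{\zeta_{k+1}}=\frac{\|d_{k+1}\|}{\delta}\le\frac{p+|t|\ell}{\delta}+C. \tag{3.2}$$

Statement (ii) is trivial if $p=0$. If $p>0$, the inequalities $\delta\ge p^2$ and $\delta\ge2p|t|\sqrt q$ yield

$$\frac{p+|t|\ell}{\delta}\le\frac1p+\frac1{2p}\sqrt{\frac\ell\kappa}\le\frac{C}{p\,\zeta_k^{1/2}}. \tag{3.3}$$

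Since $p\zeta_k^{1/2}$ is bounded, (3.2) and (3.3) prove (ii).

Now let $p\le\varepsilon/2$. Then $|t|\|y\|\ge\varepsilon/2$ by (2.1). From $\delta\ge qt^2$ we get $|t|\ell/\delta\le1/(|t|\kappa)$. To bound $p/\delta$ we distinguish two cases.

*Case I.* $|t|\ge2\chi$. The identity $g_{k+1}^{\mathrm T}s=(P_kg_{k+1})^{\mathrm T}s+tq$ and (2.2) give $|t|q\le p\ell+\chi q$. Hence $p\ge|t|\kappa/2$, and $p/\delta\le1/p\le2/(|t|\kappa)$.

*Case II.* $|t|<2\chi$. Then $\|y\|\ge\varepsilon/(4\chi)$. By uniform continuity, $\ell\ge\ell_*$ for some $\ell_*>0$ independent of $k$. As $\kappa$ is bounded,

$$\frac p\delta\le\frac1{2|t|\sqrt{\kappa\ell}}\le\frac{C}{|t|\kappa}.$$

In both cases,

$$\frac{p+|t|\ell}{\delta}\le\frac C{|t|\kappa}\le\frac{C\|y\|}{\zeta_k}. \tag{3.4}$$

Since $\|y\|/\zeta_k\ge1-\sigma$, (3.2) and (3.4) prove (iii). The last assertion follows from (i), from (ii) when $p>\varepsilon/2$, and from (iii) when $p\le\varepsilon/2$. ∎

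We now extract from a failing run an infinite sequence of points on a single line.

LEMMA 3.3. *Let Assumption 3.1 hold and suppose that (1.6) fails. There are indices $k_i\to\infty$ with the following properties, where $h_i=\zeta_{k_i}$. For each fixed $j\ge0$, we have $\lambda_{k_i+j}=1$ for all large $i$, and the limits*

$$X_j=\lim_i x_{k_i+j},\qquad U_j=\lim_i u_{k_i+j},\qquad T_j=\lim_i t_{k_i+j},\qquad Z_j=\lim_i\frac{\zeta_{k_i+j}}{h_i}\in(0,1]$$

*exist. Moreover:*

(a) *$f(X_j)$ does not depend on $j$, and $X_{j+1}=X_j+L_jU_j$ with $L_j>0$;*

(b) *$g(X_j)=A_jN$ with $A_j\ne0$ and $A_{j+1}\ne A_j$, where $N$ is a unit vector orthogonal to every $U_j$;*

(c) *$T_j=A_{j+1}/(A_{j+1}-A_j)$ and $U_{j+1}=\tau_jU_j$, where $\tau_j=\operatorname{sign}T_j$;*

(d) *for infinitely many $j$, the points $X_{j-1},X_j,X_{j+1}$ form a hump.*

*Proof.* There is $\varepsilon>0$ with $\|g_k\|\ge\varepsilon$ for all $k$. The positive sequence $\zeta_k$ tends to zero, so it attains a maximum on each tail. Hence there are $k_i\to\infty$ with $\zeta_k\le\zeta_{k_i}$ for all $k\ge k_i$. By Lemma 3.2,

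$$c_0^{\,j}h_i\le\zeta_{k_i+j}\le h_i.$$

After passing to a diagonal subsequence, the limits $X_j$, $U_j$ and $Z_j$ exist for all $j$, and $0<Z_j\le1$.

Fix $j$, put $k=k_i+j$ and let $i\to\infty$. The ratio $\zeta_{k+1}/\zeta_k$ is bounded and $\zeta_k\to0$. Lemma 3.2(i) therefore gives $\lambda_k=1$ for large $i$, and Lemma 3.2(ii) gives $p_k\to0$. Then Lemma 3.2(iii) gives

$$\|g(X_{j+1})-g(X_j)\|\ge c\,Z_j/Z_{j+1}>0, \tag{3.5}$$

with $c$ independent of $j$. In particular $X_{j+1}\ne X_j$. Since $f(x_k)$ converges, (a) follows.

By (3.5), $t_k$ has a finite limit $T_j$. From (2.1) and $p_k\to0$,

$$g(X_{j+1})=T_j\big(g(X_{j+1})-g(X_j)\big).$$

Both gradients are nonzero, so $T_j\notin\{0,1\}$ and the gradients are parallel. Also $g(X_j)^{\mathrm T}U_j=0$, because $\zeta_k\to0$. This proves (b) and the formula for $T_j$.

The norm $\|d_{k+1}\|$ stays bounded, so $\delta_k=\zeta_{k+1}\|d_{k+1}\|\to0$. As $T_j\ne0$, it follows that $q_k\to0$. By (2.5) and (2.2),

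$$d_{k+1}=t_ks_k+O(p_k+q_k). \tag{3.6}$$

Since $t_ks_k\to T_jL_jU_j\ne0$, we obtain (c). Thus all the $X_j$ lie on one line.

Call an index $j\ge1$ a *turn* if $U_j=-U_{j-1}$. Since $1/T_{j-1}=1-A_{j-1}/A_j$,

$$j\text{ is a turn}\iff A_{j-1}/A_j>1. \tag{3.7}$$

Suppose that there are only finitely many turns. Then $X_j$ is eventually monotone on the line, so it converges, and so does $A_j$. Suppose instead that all large indices are turns. Then, by (3.7), the $A_j$ eventually have one sign and decreasing modulus, so again $A_j$ converges. In either case (3.5) gives $Z_{j+1}/Z_j\to\infty$, which contradicts $0<Z_j\le1$.

Hence, for infinitely many $j$, the index $j$ is not a turn and $j+1$ is a turn. For such $j$, the point $X_j$ lies between $X_{j-1}$ and $X_{j+1}$. By (3.7) and (b), $A_{j-1}/A_j<1$ and $0<A_{j+1}/A_j<1$. This is (d). ∎

THEOREM 3.1. *Let Assumptions 3.1 and 3.2 hold. Then, for every $\nu\in[0,1)$ and every admissible choice of step-lengths, Algorithm 2.1 satisfies (1.6). If, in addition, every stationary point in $\Omega$ is a global minimizer, then $f(x_k)\to\min f$ and $g_k\to0$.*

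*Proof.* If (1.6) failed, Lemma 3.3(d) would give a hump in $\Omega$. By (1.6), some cluster point of $\{x_k\}$ is stationary. Under the additional hypothesis it is a minimizer. Since $f(x_k)$ is monotone, every cluster point is then a minimizer, and the last assertions follow by compactness. ∎

To treat functions that have humps, we take $\nu>0$ and require

$$|g_{k+1}^{\mathrm T}d_k|\le\psi(\cos\theta_k)\,|g_k^{\mathrm T}d_k|\quad\text{whenever }\cos\theta_k<\nu, \tag{3.8}$$

where $\psi$ is any fixed nonnegative function with $\psi(r)\to0$ as $r\downarrow0$. A global minimizer along the ray satisfies both Step 3 and (3.8). At iterations with $\cos\theta_k\ge\nu$, neither (3.8) nor Subalgorithm 2.2 has any effect.

The next lemma magnifies a failing run by the factor $1/h_i$ in the direction of the gradient.

LEMMA 3.4. *Let Assumptions 3.1 and 3.3 hold, let $\nu>0$, and let (3.8) hold. Suppose that (1.6) fails. Then the points $X_j$ of Lemma 3.3 take exactly three values $V_1,V_2,V_3$, with $V_2$ in the middle. The labels and the sign of $N$ can be chosen so that the following statements hold.*

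(a) *$g(V_m)=w_mN$ with $0<w_3\le w_1<w_2$. The turns are exactly the visits, with $j\ge1$, to $V_1$ and $V_3$. From its first visit to $V_1$, the sequence is a succession of short loops $V_1V_3V_2V_1$ and long loops $V_1V_2V_3V_2V_1$. Short loops occur only if $w_1>w_3$.*

(b) *There are a bounded positive sequence $E_j$, real sequences $v_j$ and $z_j$, and a nonincreasing sequence $\varphi_j$ such that*

$$E_{j+1}=\frac{A_j}{|A_{j+1}-A_j|}\,E_j,\qquad v_{j+1}=\tau_jv_j+E_{j+1},\qquad z_{j+1}=z_j-L_jv_j, \tag{3.9}$$

*and such that $\varphi_j-A_jz_j$ depends only on the point $X_j$.*

*Proof.* (a) The points $X_j$ form a contact set containing a hump. By Assumption 3.3 they take exactly three values. By Lemma 3.3(d), each value occurs infinitely often. Every visit to an end point with $j\ge1$ is a turn, since there is no further point beyond it.

Choose the sign of $N$ so that $w_2>0$. As the three points form a hump, $w_1,w_3<w_2$, and at least one of $w_1,w_3$ is positive. The other one is then positive too, by (3.7) applied at a visit to that end point. By (3.7) again, no visit to $V_2$ is a turn.

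Label the end points so that $w_3\le w_1$. Then (3.7) rules out a step from $V_3$ to $V_1$, and it allows a step from $V_1$ to $V_3$ only if $w_1>w_3$. This proves (a).

(b) Write $h=h_i$, and let $x^j,g^j,u^j$ stand for $x_k,g_k,u_k$ with $k=k_i+j$. All estimates below are for fixed $j$ and $i\to\infty$.

We have $\cos\theta_k\to0$, so (3.8) gives $(g^{j+1})^{\mathrm T}u^j=o(h)$. Therefore

$$q_k=(1+o(1))\,\zeta_k\ell_k=O(h).$$

Since $\lambda_k=1$ and $\cos\theta_k<\nu$ for large $i$, Subalgorithm 2.2 gives $p_k=O(h^{2/3})$.

Put $N_i=g^0/\|g^0\|$, so that $N_i\to N$. By (2.1), $(1-t_k)g^{j+1}+t_kg^j=O(h^{2/3})$, and $T_j\ne1$. Induction on $j$ gives the first of the following estimates, and (3.6) gives the second:

$$g^j=(N_i^{\mathrm T}g^j)N_i+O(h^{2/3}),\qquad u^{j+1}=\tau_ju^j+O(h^{2/3}). \tag{3.10}$$

By Lemma 2.1 and (3.6),

$$\zeta_{k+1}=\frac{q_kt_k^2+O(h^{4/3})}{(1+o(1))\,|t_k|\ell_k}.$$

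Hence $Z_{j+1}=|T_j|Z_j$. The sequence $E_j=Z_j/A_j$ is positive and bounded, and it satisfies the first relation in (3.9).

Next, by (3.10),

$$-\zeta_{k+1}+o(h)=(g^{j+1})^{\mathrm T}(u^{j+1}-\tau_ju^j)=(N_i^{\mathrm T}g^{j+1})\,N_i^{\mathrm T}(u^{j+1}-\tau_ju^j)+O(h^{4/3}).$$

Also $-N_i^{\mathrm T}u^0/h\to E_0$. By induction, the limits

$$v_j=-\lim_i\frac{N_i^{\mathrm T}u^j}{h},\qquad z_j=\lim_i\frac{N_i^{\mathrm T}(x^j-x^0)}{h}$$

exist and satisfy the other two relations in (3.9).

Now let $j<j'$ with $X_j=X_{j'}$. By (3.10), $x^{j'}-x^j=\xi u^0+O(h^{2/3})$ for a scalar $\xi\to0$. Also by (3.10), both $(g^j)^{\mathrm T}u^0$ and $(g^{j'})^{\mathrm T}u^0$ are $O(h^{2/3})$. Applying the mean value theorem to their difference gives

$$\xi\,\big(U_0^{\mathrm T}\nabla^2f(X_j)U_0+o(1)\big)=O(h^{2/3}).$$

By Assumption 3.3, $\xi=O(h^{2/3})$, so $\|x^{j'}-x^j\|=O(h^{2/3})$. Taylor's formula and (3.10) now give

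$$f(x^{j'})-f(x^j)=(N_i^{\mathrm T}g^j)\,N_i^{\mathrm T}(x^{j'}-x^j)+O(h^{4/3})=hA_j(z_{j'}-z_j)+o(h). \tag{3.11}$$

The point $X_0$ is visited infinitely often and $f(x_k)$ decreases. Hence (3.11) shows that $(f(x^j)-f(x^0))/h$ is bounded for each fixed $j$. Along a further diagonal subsequence it has a limit $\varphi_j$. The sequence $\varphi_j$ is nonincreasing, and (3.11) shows that $\varphi_j-A_jz_j$ depends only on $X_j$. ∎

LEMMA 3.5. *No sequences have the properties (a) and (b) of Lemma 3.4.*

*Proof.* Suppose that such sequences exist, and discard the indices before the first visit to $V_1$. Put $l_1=\|V_2-V_1\|$ and $l_3=\|V_3-V_2\|$. Define signs $e_j=\pm1$ by $U_j=e_jU_0$.

*Step 1: $\varphi_j$ converges.* By (3.9), $|e_{j+1}v_{j+1}-e_jv_j|=E_{j+1}$, which is bounded. Over a loop, $\sum e_jL_j=0$, and $z$ changes by $-\sum(e_jv_j)(e_jL_j)$. This change is therefore bounded uniformly over all loops. Since $\varphi_j-w_1z_j$ is constant on the visits to $V_1$, the decrease of $\varphi$ over a loop is uniformly bounded as well.

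Each loop ends with a passage $V_3V_2V_1$, say at the indices $j-1,j,j+1$. There

$$E_j=v_j-v_{j-1}=\frac{z_j-z_{j+1}}{l_1}+\frac{z_j-z_{j-1}}{l_3}. \tag{3.12}$$

At each $V_m$ we have $z=\varphi/w_m+\text{const}$. Substituting this gives

$$E_j=\Big[\frac1{l_1}\Big(\frac1{w_2}-\frac1{w_1}\Big)+\frac1{l_3}\Big(\frac1{w_2}-\frac1{w_3}\Big)\Big]\varphi_j+O(1),$$

uniformly over these passages. The bracket is nonzero and $E_j$ is bounded. Hence the monotone sequence $\varphi_j$ has a finite limit $\varphi_\infty$.

*Step 2: normalization.* By Step 1, $z_j$ tends to a limit $z^{(m)}$ along the visits to $V_m$. Put

$$\Delta=\frac{z^{(2)}-z^{(1)}}{l_1}+\frac{z^{(2)}-z^{(3)}}{l_3}.$$

The quantity (3.12) tends to $\Delta$, so $\Delta\ge0$.

At a visit $j$ to $V_3$ we have $E_j=v_j+v_{j-1}$. By the last relation in (3.9), this is $o(1)$ in long loops and $-\Delta l_1/(l_1+l_3)+o(1)$ in short loops. As $E_j>0$, it tends to zero along the visits to $V_3$. Every loop visits $V_3$, and the ratios $E_{j+1}/E_j$ take finitely many values. Hence $E_j\to0$ along the whole sequence, and $\Delta=0$.

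Thus $z^{(1)},z^{(2)},z^{(3)}$ are the values at $V_1,V_2,V_3$ of an affine function $\Lambda$ on the line. Let $\Lambda'$ be its slope along $U_0$. Replace $z_j$ by $z_j-\Lambda(X_j)$ and $v_j$ by $v_j+\Lambda'e_j$. The relations (3.9) are preserved, and now

$$z_j\to0,\qquad v_j\to0,\qquad A_jz_j=\varphi_j-\varphi_\infty.$$

In particular, $A_jz_j$ is nonnegative and nonincreasing.

*Step 3: no long loop occurs.* In a passage $V_3V_2V_1$ at the indices $j-1,j,j+1$, we have $z_{j-1}\ge(w_2/w_3)z_j$ and $z_{j+1}\ge0$. Therefore

$$0\le\frac{w_2-w_3}{w_3}\,\frac{z_j}{l_3}\le v_{j-1}<v_j\le\frac{z_j}{l_1}. \tag{3.13}$$

It follows that $z_j>0$ and $(w_2-w_3)/w_3<l_3/l_1$.

If a long loop occurs, the same argument for its passage $V_1V_2V_3$ gives $(w_2-w_1)/w_1<l_1/l_3$. Multiplying the two inequalities, we obtain

$$(w_2-w_1)(w_2-w_3)<w_1w_3,\qquad\text{that is,}\qquad w_2<w_1+w_3.$$

By (3.9), a long loop and a short loop multiply $E$ by

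$$\frac{w_1w_3}{(w_2-w_1)(w_2-w_3)}\cdot\frac{w_2^2}{(w_2-w_1)(w_2-w_3)}\qquad\text{and}\qquad\frac{w_1}{w_1-w_3}\cdot\frac{w_2}{w_2-w_3}\cdot\frac{w_3}{w_2-w_1},$$

respectively. Every factor displayed exceeds one, which contradicts $E_j\to0$.

*Step 4: the loops cannot all be short.* Let $j$ be a visit to $V_1$ that ends a loop, so that $v_{j-1}>0$ by (3.13). In the short loop that follows, $E_{j+1}=E_jw_1/(w_1-w_3)>E_j$. By (3.9),

$$v_{j+2}=v_{j-1}+(E_{j+1}-E_j)+E_{j+2}>v_{j-1}.$$

So the values of $v$ on the steps from $V_2$ to $V_1$ are positive and increasing. This contradicts $v_j\to0$. ∎

Lemmas 3.4 and 3.5 together prove our second theorem.

THEOREM 3.2. *Let Assumptions 3.1 and 3.3 hold. If $\nu>0$ and the step-lengths satisfy (3.8), then Algorithm 2.1 satisfies (1.6).*

Finally, we return to the direction printed in [4].

THEOREM 3.3. *Let Assumption 3.1 hold, and let $f$ be convex on an open convex set containing $\Omega$. In Algorithm 2.1, replace (2.5) by the direction of [4], that is, by (2.3) or, when the subspace has dimension two, by the Hestenes-Stiefel direction. Use $-g_{k+1}$ whenever this is not a descent direction. Then $f(x_k)\to\min f$ and $g_k\to0$.*

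*Proof.* As in Theorem 3.1, it suffices to prove (1.6). Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. By Lemma 3.1, $\zeta_k\to0$.

Any cluster point $(x,x')$ of $(x_k,x_{k+1})$ satisfies $f(x')=f(x)$ and $g(x)^{\mathrm T}(x'-x)=0$. Thus $x'$ minimizes the convex function $f(\cdot)-g(x)^{\mathrm T}(\cdot)$ on the open convex set, and $g(x')=g(x)$. Hence $y_k\to0$ and $q_k\to0$.

Let $\hat\zeta=-g_{k+1}^{\mathrm T}\hat d_{k+1}/\|\hat d_{k+1}\|$, and note that $\|\hat d_{k+1}\|\le p_k+|t_k|\ell_k$.

*Case I.* $|t_k|\ge2\chi$. By (2.2) and (2.4), $-g_{k+1}^{\mathrm T}\hat d_{k+1}\ge\delta_k/2$. The estimates (3.3) and (3.4) do not depend on the formula for the direction. They give $\hat\zeta\ge c\min\{\zeta_k^{1/2},\zeta_k/\|y_k\|\}$ for a constant $c>0$.

*Case II.* $|t_k|<2\chi$. By (2.1), (2.2) and (2.4), $-g_{k+1}^{\mathrm T}\hat d_{k+1}\ge\varepsilon^2-o(1)$, while $\|\hat d_{k+1}\|$ is bounded. So $\hat\zeta$ is bounded away from zero for large $k$.

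In both cases $\hat\zeta\ge2\zeta_k$ for large $k$. The direction actually used is a positive multiple of $\hat d_{k+1}$ or is $-g_{k+1}$, so $\zeta_{k+1}\ge\hat\zeta\ge2\zeta_k$. This contradicts $\zeta_k\to0$. ∎

## 4. Examples

This section exhibits functions that satisfy Assumption 3.2 or Assumption 3.3. We report no numerical experiments.

PROPOSITION 4.1. *Under Assumption 3.1, each of the following conditions implies Assumption 3.2.*

(i) *$(g(x)-g(x'))^{\mathrm T}(x-x')>0$ for all distinct $x,x'\in\Omega$. This holds under the assumptions of [4].*

(ii) *$f$ is quasiconvex.*

(iii) *$f$ is a polynomial of degree at most four.*

(iv) *There are a point $\bar x$ and a function $\Psi$ such that $g(x)^{\mathrm T}(x-\bar x)=\Psi(f(x))\ne0$ at all nonstationary $x\in\Omega$. This holds, by Euler's identity, if $f$ is positively homogeneous of degree greater than one and positive away from the origin.*

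*Proof.* Suppose that $x^-,x,x^+$ is a hump in $\Omega$.

(i) We have $(g(x^+)-g(x))^{\mathrm T}(x^+-x)=0$, a contradiction.

(ii) Translate the three points by $r\,g(x)$ with $r\downarrow0$. The value of $f$ increases by $r\|g(x)\|^2+o(r)$ at the middle point and by $c_\pm r\|g(x)\|^2+o(r)$ at the end points. Since $c_\pm<1$, the middle value exceeds both end values for small $r$. This contradicts quasiconvexity.

(iii) The restriction of $f-f(x)$ to the line has three roots of multiplicity at least two, so it vanishes identically. Then $\Omega$ contains the line, which contradicts Assumption 3.1.

(iv) We have $\Psi(f(x))=g(x^+)^{\mathrm T}(x^+-\bar x)=c_+\,g(x)^{\mathrm T}(x-\bar x)=c_+\Psi(f(x))$. Hence $c_+=1$, a contradiction. ∎

Class (iii) contains, for instance, the Rosenbrock function and every least-squares problem with quadratic residuals and bounded level set.

PROPOSITION 4.2. (i) *Under Assumption 3.1, every polynomial of degree at most six satisfies Assumption 3.3.*

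(ii) *There is a residual, hence dense, subset $\mathcal G$ of $C^\infty(\mathbb R^n)$ in the Whitney topology such that every $f\in\mathcal G$ satisfies Assumption 3.3 for every $x_0$.*

*Consequently, for $f\in\mathcal G$, Algorithm 2.1 with $\nu>0$ and (3.8) satisfies (1.6) from every starting point whose level set is bounded.*

*Proof.* (i) Since $\Omega$ is bounded, $f$ is not constant on a line that meets $\Omega$. A nonzero univariate polynomial of degree at most six has at most three multiple roots. If it has three, each is exactly double.

(ii) For $n=1$ there are no contact sets, so let $n\ge2$. We use the multijet transversality theorem [11, Chapter II, Theorem 4.13]. It states that, for a submanifold $W$ of the bundle of $r$-jets at $m$ distinct points, the functions whose multijet map is transverse to $W$ form a residual set. The multijet map has a domain of dimension $mn$. So if $\operatorname{codim}W>mn$, transversality means that the map misses $W$.

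The jets of contact sets of $m$ points form a submanifold, defined by the following locally independent equations:

- $(m-2)(n-1)$ equations for collinearity;
- $m-1$ equations for the equality of the values;
- $(m-1)(n-1)$ equations making the gradients parallel to the first one, which is nonzero;
- one equation for orthogonality to the line.

For $m=4$ the codimension is $5n-1>4n$. For $m=3$ it is $3n$. Requiring the second derivative along the line to vanish at the first of the three points, taken in any order, adds an independent equation on the 2-jet and gives codimension $3n+1>3n$. Let $\mathcal G$ be the intersection of the two resulting residual sets. It is dense because $C^\infty(\mathbb R^n)$ is a Baire space in the Whitney topology [11, Chapter II]. The last assertion is Theorem 3.2. ∎

REMARK 4.1. The geometric assumptions cannot simply be deleted. In the planar examples of Powell [15] and Dai [5] the steps are exact, and they satisfy the Wolfe conditions for sufficiently small $\rho$ [5]. Every descent method satisfying (1.5) has the same search rays there. The iterates are bounded, so the function can be changed outside a large ball to have bounded level sets. Thus no such method converges on all smooth functions for all Wolfe constants and all admissible steps.

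## 5. Conclusion

For a continuously differentiable function with bounded level set, the corrected STCG method can fail under Wolfe steps only if a level surface contains a hump. This removes the Lipschitz and strong convexity assumptions of [4], and it gives convergence on quasiconvex functions and quartic polynomials. With two safeguards that act only at very small values of $\cos\theta_k$, the method converges on generic smooth functions with bounded level sets while keeping descent and conjugacy at every iteration. Our proof of the generic result uses both safeguards, and we do not know whether either can be dropped. The arguments rest on compactness and give no iteration bound.
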